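# NETS: (1−ε)-Approximate Weighted Matching in General Graphs in Õ(ε^{-1/2}) Passes and Õ(nε^{-5/2}) Memory, with an Application to Capacitated Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

A transport solver that cannot store its cost matrix pays for every sweep through it. The difficulty grows when the plan must respect entrywise capacities, or must pair the points of a single set, because vertex potentials then no longer certify optimality. The pairing problem is maximum-weight matching in a general graph. With $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ memory, the best known bound for a $(1-\varepsilon)$-approximation has long been $O(\varepsilon^{-1}\log n)$ passes.

We introduce **NETS** (von **N**eumann **E**ntropy with **T**rust regions and **S**parsification), a randomized polynomial-time method that lowers the exponent of $1/\varepsilon$ to $1/2$. It finds a $(1-\varepsilon)$-approximate maximum-weight matching in any $n$-vertex graph in $\tilde O(\varepsilon^{-1/2})$ passes, using $\tilde O(n\varepsilon^{-5/2})$ memory with high probability. It also estimates to additive error $\varepsilon$ the value of transport on $N$ points with arbitrary entrywise capacities, costs in $[0,1]$ and a unit charge for untransported mass. This takes $\tilde O(\varepsilon^{-1/2})$ passes and $\tilde O(N\varepsilon^{-7/2})$ memory.

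## 1 Introduction

Discrete optimal transport (OT) asks for the cheapest coupling of two probability vectors $a\in\mathbb R^m$ and $b\in\mathbb R^n$. Given costs $C\in[0,1]^{m\times n}$ and capacities $\Gamma\ge0$, consider

$$\mathrm{OT}_\Gamma=\min\Big\{\langle C,X\rangle+1-\sum_{ij}X_{ij}\;:\;0\le X\le\Gamma,\ X\mathbf 1\le a,\ X^\top\mathbf 1\le b\Big\}.\tag{1}$$

When $\Gamma\equiv1$ this is the Kantorovich problem, since leftover mass can be coupled at cost at most one per unit. The counterpart for a single set of indivisible points is maximum-weight matching in a general graph.

The PINS solver of Wu, Liang and Yang [1] reaches the unregularized optimum through a sequence of regularized subproblems. It sparsifies at every outer step and streams the cost matrix. Its analysis does not bound how often the matrix is read, and that is the quantity studied here.

A *pass* reads all edges, with their data, in an arbitrary order. Input numbers have $O(\log(N/\varepsilon))$ bits, where $N$ is the number of vertices. The notation $\tilde O$ hides powers of $\log(N/\varepsilon)$. There are two obstacles to using few passes.

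(i) *Linear dependence on $1/\varepsilon$.* Extragradient methods for OT [2] and multiplicative-weight methods for general matching [3, 4] take $\tilde O(1/\varepsilon)$ passes.

(ii) *Dual variables beyond potentials.* Capacities introduce one dual variable per edge, and matching introduces one per odd set. A change of the dual solution is then no longer a sum of two vertex terms.

This leads to the following question.

*Can a sequence of sparse regularized subproblems reach accuracy $\varepsilon$ in far fewer than $1/\varepsilon$ passes, even with capacity or odd-set constraints?*

We show that it can, with memory $N\cdot\mathrm{poly}(\log N,1/\varepsilon)$.

**Algorithm.** NETS optimizes over the stored edges with all their constraints, and controls the other edges by vertex potentials alone. A von Neumann entropy on auxiliary correlation matrices ensures that the unstored edges endangered by a step have a small vertex cover.

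**Theory.** Suppose that potentials certify near-optimality on all but $D$ edges (Definition 3.1). Then NETS reaches additive error $8\varepsilon$ in $\tilde O(\varepsilon^{-1/2})$ passes. With high probability it stores $\tilde O((N+D/\varepsilon)\varepsilon^{-1/2})$ edges.

**Applications.** Our main result, Theorem 5.1, is a $(1-\varepsilon)$-approximation for weighted matching in general graphs in $\tilde O(\varepsilon^{-1/2})$ passes and $\tilde O(n\varepsilon^{-5/2})$ memory. It improves the pass bounds of [3, 4] once $1/\varepsilon$ exceeds a fixed power of $\log n$. Theorem 5.2 gives the same pass bound for the value of (1), with $\tilde O(N\varepsilon^{-7/2})$ memory. It also returns a plan when the nonzero capacities are bounded below.

## 2 Related Works

**Streaming matching and transport.** The closest results are those of Ahn and Guha [3] and Assadi [4]. Both take $O(\varepsilon^{-1}\log n)$ passes on weighted general graphs, and [4] uses $\tilde O(n/\varepsilon)$ memory. Assadi et al. [2] solve bipartite cardinality matching and OT in $\tilde O(1/\varepsilon)$ passes and linear memory. Terao [5] obtains $O(\varepsilon^{-2})$ passes, independent of $n$, for general cardinality matching.

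For constant $\varepsilon$ and near-linear memory, $\Omega(\log(1/\varepsilon))$ passes are necessary [6]. High-accuracy methods use polynomially many passes, such as $\tilde O(\sqrt n)$ passes with $\tilde O(n^{3/2})$ memory for minimum-cost flow [7]. We know of no earlier bound $\varepsilon^{-c}\,\mathrm{polylog}\,n$ with $c<1$ for general graphs with $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ memory.

**Path following.** Sparse structure along a regularization path is used in [1, 8]. We take long steps and pay for the few disturbed constraints by perturbing the instance. That idea comes from the interior-point methods of Mądry [9], Kathuria, Liu and Sidford [10], and Axiotis, Mądry and Vladu [11]. Their perturbation budgets count edges, whereas ours measures vertex mass.

**Entropy and sampling.** Lemma B.1 adapts the phase-rotation argument of Mermin and Wagner [12], in the relative-entropy form of Fröhlich and Pfister [13]. The use of von Neumann entropy to control many matchings at once resembles Kerenidis and de Wolf [14]. The memory bound is a sampling argument in the tradition of Clarkson [15]. The removal of large odd sets is standard; see [3]. Lemma D.1 extends vertex reduction by repeated maximal matchings (cf. [2]) to weighted graphs.

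## 3 Methodology

### 3.1 Transport problems with few exceptions

Let $(V,E)$ be a simple graph, not necessarily bipartite, with $N\ge2$ vertices. For $y\in\mathbb R^V$ and $e=uv$, write $y(e)=y_u+y_v$. An *instance* consists of:

- profits $p\in[0,1]^E$ and a probability vector $\mu$ on $V$;
- a nonempty, compact, convex, down-closed set $\mathcal X\subset\mathbb R_+^E$;
- a convex function $c:\mathbb R^V\to\mathbb R$, 1-Lipschitz in $\ell_\infty$, such that

$$\sum_e x_e\,y(e)\le c(y)\le\langle\mu,y\rangle\qquad(x\in\mathcal X,\ y\in[0,1]^V).\tag{2}$$

In particular, $\sum_{e\ni v}x_e\le\mu_v$ for $x\in\mathcal X$. For $F\subset E$ and any profit vector $p'$, put

$$\mathrm{val}(F,p')=\max\{\langle p',x\rangle:x\in\mathcal X,\ \operatorname{supp}x\subset F\}.$$

Fix $\varepsilon\in(0,1/2]$ and $1\le D\le N^2$.

**Definition 3.1.** The instance *has $D$ exceptions at accuracy $\varepsilon$* if, for every $F\subset E$, some $y\in[0,1]^V$ satisfies

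$$c(y)+\mathrm{val}\big(F,\,p-y(\cdot)\big)\le\mathrm{val}(F,p)+\varepsilon,\qquad \#\{e\in F:y(e)<p_e\}\le D.$$

In ordinary OT, optimal potentials leave no exception. With capacities the exceptions are saturated edges, and in matching they lie inside small odd sets. The algorithm is given $D$ but not the exceptional edges.

### 3.2 NETS

**Parameters.** Let $\Lambda=\lceil C_0\log(N/\varepsilon)\rceil$ for a sufficiently large absolute constant $C_0$. Set

$$H=\Lambda^2,\quad\theta=\Lambda^{-2},\quad\alpha=\Lambda^{-7}\sqrt\varepsilon,\quad\sigma=\Lambda^2\alpha,\quad r_{\max}=\Lambda^5\alpha.$$

The set of *scales* $R=\{r_{\max},r_{\max}/2,\dots,r_{\min}\}$ ends at its first element not exceeding $\varepsilon\Lambda^{-2}$. Put

$$\omega=\frac{r_{\min}}{6D},\qquad\pi_v=\frac{\mu_v}2+\frac1{2N},\qquad t_k=(1+\alpha)^k.$$

Let $K$ be the first index with $t_K\ge1/\varepsilon$. Then $K\le\Lambda/\alpha$ and $t_K\le2/\varepsilon$.

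Each edge gets a random *level* $\ell_e\in\{0,\dots,\Lambda\}$ with $\Pr(\ell_e\ge i)=2^{-i}$ for $0\le i\le\Lambda$. The levels are $d$-wise independent, where $d=2N\Lambda^6$. To generate them, evaluate a random polynomial of degree below $d$ over $\mathbb F_{2^\Lambda}$ at $e$ and count trailing zeros. Set $\tau_e=\frac14-\theta\ell_e\in[\frac18,\frac14]$.

**Variables.** A *correlation matrix* is a positive semidefinite matrix with unit diagonal, indexed here by $V\times\{+,-\}$. Fix an order on $V$. For $e=uv$ with $u<v$, write $Y_e=Y_{(u,+),(v,-)}$. Let $\Pi$ be diagonal with entry $\pi_v/2$ at $(v,\pm)$, and define

$$\rho(Y)=\Pi^{1/2}Y\Pi^{1/2},\qquad S(Y)=-\operatorname{tr}\rho(Y)\log\rho(Y)\in[0,\log 2N].$$

The domain $\mathcal D$ consists of the points $z=(y,(Y^r)_{r\in R})$, where $y\in[0,1]^V$ and each $Y^r$ is a real correlation matrix. The regularizer is

$$\Phi(z)=\tfrac12\sum_v\pi_v(1-y_v)^2-\sum_{r\in R}S(Y^r).$$

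Its oscillation on $\mathcal D$ is at most $H-1$.

**Subproblem.** Let $\psi(\xi)=\xi-\xi^2/16$ on $[-8,8]$, extended affinely to a $C^1$ function. It is concave, nondecreasing and 2-Lipschitz. Also $\psi(\xi)\le\xi$ and $\psi(3)>2$. For an edge $e$, a scale $r$ and a number $\kappa$, define

$$\xi_{e,r}=\frac{y(e)-\kappa}{r},\qquad q_{e,r}(z;\kappa)=1-Y^r_e-\psi(\xi_{e,r})-\tau_e.$$

The convex condition $q_{e,r}\le0$ forces the ends of an edge with small slack to be correlated.

The algorithm keeps a set $J$ of *stored* edges. Each has a number $\kappa_e\le p_e$, fixed when the edge is stored. Using $\kappa=\kappa_e$, put

$$f_J(y)=c(y)+\mathrm{val}\big(J,\ \kappa-\varepsilon-y(\cdot)\big),$$

$$P_J(z)=\omega\sum_{e\in J}\sum_{r\in R}\max\{0,\ q_{e,r},\ -3\xi_{e,r}-1\},$$

$$G_{t,J}(z)=H(t-1)f_J(y)+\Phi(z)+P_J(z).$$

The penalty $P_J$ grows only linearly and has small weight, so $D$ edges can violate it at little cost. Its third branch takes over when the slack is very negative, which removes the edge's influence on $Y^r$.

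**Outer loop.** The algorithm also keeps offsets $h\in\mathbb R_+^V$. Write $q^h_{e,r}(z)=q_{e,r}(z;\,p_e-h(e))$.

> **Algorithm 1: NETS**
>
> Start with $y^0=\mathbf 1$, $Y^r=I$ for all $r$, $h=0$ and $J=\emptyset$. For $k=1,\dots,K$:
>
> 1. **Solve.** Let $z^k$ minimize $G_{t_k,J}$ over $\mathcal D$, subject to $\|y-y^{k-1}\|_\infty\le\sigma$.
> 2. **Repair (one pass).** Flag $e\notin J$ if $q^h_{e,r}(z^k)>-\theta$ for some $r$. Give each flagged edge, on arrival, the largest weight $x_e$ that keeps $\sum_{e'\ni v}x_{e'}\le\pi_v$ at both ends. Only the vertex sums are kept. After the pass, let $U_k$ be the set of saturated vertices, and add $4r_{\max}$ to $h_v$ for each $v\in U_k$.
> 3. **Store (one pass).** If $e\notin J$ has $q^h_{e,r}(z^k)>-3\theta$ for some $r$, add it to $J$ with $\kappa_e=p_e-h(e)$.
>
> Output $J$ and a maximizer for $\mathrm{val}(J,p)$.

**Implementation details.** The matrices $Y^r$ are represented by sparse multipliers and are never written out. Suppose that maximizers for $\mathrm{val}(J,\cdot)$, and values and subgradients of $c$, are computable in polynomial time and $\tilde O(N+|J|)$ memory. Appendix F then implements NETS within the same memory, in finite precision and in time polynomial in $N/\varepsilon$.

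## 4 Theoretical Guarantee

Theorem 4.1 bounds the error and the number of passes, and Theorem 4.2 bounds the number of stored edges.

**Notation.** We write $J_k$ and $h^k$ for the values after iteration $k$. In the proofs of these two theorems, constants in $O(\cdot)$ are absolute and do not depend on $C_0$.

### 4.1 Convergence of the outer loop

**Theorem 4.1.** *Suppose the instance has $D$ exceptions at accuracy $\varepsilon$. For every choice of levels, NETS makes at most $2\Lambda^8\varepsilon^{-1/2}$ passes, and*

$$\mathrm{val}(J_K,p)\ge\mathrm{val}(E,p)-8\varepsilon.$$

*Proof sketch.* Measure each step by a Bregman divergence $\mathcal E_k$. Comparing consecutive subproblems gives a telescoping bound $\sum_k\mathcal E_k=\tilde O(\alpha)$. Rotating the phases of $Y^r$ shows that $\pi(U_k)=\tilde O(\mathcal E_k)$. Because of the trust region, each repair needs height only $\tilde O(\alpha)$. The repairs therefore cost $\tilde O(\alpha^2)$ in total, over $\tilde O(1/\alpha)$ iterations. Appendix B has the full proof. ∎

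The rotation argument involves only changes of the form $\Delta_u+\Delta_v$. Capacities and odd sets enter through the convex function $f_J$, and no stability of their dual variables is needed.

### 4.2 Cost-independent sparsification

**Theorem 4.2.** *Under the same hypothesis, with probability at least $1-e^{-N}$,*

$$|J_K|=O\big(\Lambda^{15}(N+D/\varepsilon)\,\varepsilon^{-1/2}\big).$$

*Proof sketch.* To precision $\theta$, a state of the algorithm has an $\tilde O(N)$-bit description. Uniformly over these descriptions, the random levels ensure that nearly violated conditions are not much more numerous than violated ones. Violated conditions belong to stored edges, so the penalty bounds their number. Appendix C has the full proof. ∎

The sparsification theorem of [1] assumes a unique optimum and a regularization below the gap between vertices. Theorem 4.2 needs neither assumption.

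## 5 Applications

### 5.1 Weighted matching in general graphs

**Theorem 5.1.** *Let $\varepsilon\in(0,1/2]$. Given a simple $n$-vertex graph with nonnegative weights, a randomized algorithm outputs a matching of weight at least $1-\varepsilon$ times the maximum. It makes $\tilde O(\varepsilon^{-1/2})$ passes and runs in time polynomial in $n/\varepsilon$. With probability at least $1-e^{-n}$, it uses $\tilde O(n\varepsilon^{-5/2})$ bits of memory.*

*Proof sketch.* In $O(\log n)$ passes we shift the weights by vertex terms, so that edges of weight about $\delta$ touch only $\tilde O(\mathrm{OPT}/\delta)$ vertices. This turns additive error into relative error. Edmonds' dual, with large odd sets removed, gives $\tilde O(n/\varepsilon)$ exceptions. Appendix D has the full proof. ∎

### 5.2 Capacitated transport

**Theorem 5.2.** *Consider (1) with $N=m+n$ and $\varepsilon\in(0,1/2]$. Each of the following can be done in $\tilde O(\varepsilon^{-1/2})$ passes and time polynomial in $N/\varepsilon$, with probability at least $1-2e^{-N}$.*

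*(a) If every nonzero capacity is at least $\gamma\in(0,1]$, compute a feasible $X$ with objective at most $\mathrm{OT}_\Gamma+\varepsilon$, using $\tilde O((N+\frac1{\gamma\varepsilon})\varepsilon^{-1/2})$ memory.*

*(b) For arbitrary capacities, compute $\mathrm{OT}_\Gamma$ to additive error $\varepsilon$, using $\tilde O(N\varepsilon^{-7/2})$ memory.*

*Proof sketch.* In (a), at most $1/\gamma$ edges are saturated. Sampling the edges of small capacity reduces (b) to (a). Appendix E has the full proof. ∎

## 6 Conclusion

Sparse regularized subproblems reach accuracy $\varepsilon$ in $\tilde O(\varepsilon^{-1/2})$ passes when potentials certify all but a few edges. The number of exceptions affects the memory and not the number of passes. This gives the square-root bound for weighted matching in general graphs and for the value of (1), with memory $N\cdot\mathrm{poly}(\log N,1/\varepsilon)$. We leave open whether general matching admits this pass bound with $\tilde O(n)$ memory.

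## Appendix A. Limitations

The results are theoretical, and no experiments were run. The logarithmic factors and the polynomial running time are large. The memory in Theorem 5.1 exceeds that of [4], and it is subquadratic only when $\varepsilon$ is above roughly $n^{-2/5}$. Problem (1) charges for untransported mass and does not require exact marginals. We prove no lower bound.

## Appendix B. Proof of Theorem 4.1

Call $x\in\mathbb R_+^E$ a *$\pi$-matching* if $\sum_{e\ni v}x_e\le\pi_v$ for all $v$.

**Lemma B.1.** *Let $W\in\mathbb R_+^E$, and let $Y$ maximize $\Psi(Y)=S(Y)+\sum_eW_eY_e$ over real correlation matrices. Let $x$ be a $\pi$-matching.*

*(a) Every real correlation matrix $Y'$ satisfies*
$$\sum_ex_e|Y'_e-Y_e|^2\le4\big(\Psi(Y)-\Psi(Y')\big).$$

*(b) For all $\Delta\in\mathbb R^V$ and $\lambda>0$,*
$$\sum_{e:\ Y_e\ge1/2,\ |\Delta(e)|\ge\lambda}x_e\ \le\ 32\sum_eW_e\min\{1,\Delta(e)^2/\lambda^2\}.$$

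*Proof.* We prove (a) for all complex Hermitian correlation matrices $Y'$, reading $\operatorname{Re}Y'_e$ for $Y'_e$ in $\Psi$. Write $\rho=\rho(Y)$ and $\rho'=\rho(Y')$.

At a singular matrix, the entropy has infinite slope in the direction of $I$. Hence $Y$ is positive definite. The Lagrange conditions give

$$\log\rho=A+\operatorname{diag}(\eta)\tag{3}$$

for some vector $\eta$, where $A$ is the real symmetric matrix with $\operatorname{tr}(A\rho')=\sum_eW_e\operatorname{Re}Y'_e$. Since $\rho$ and $\rho'$ have the same diagonal,

$$\Psi(Y)-\Psi(Y')=\operatorname{tr}\rho'(\log\rho'-\log\rho)\ge\|\rho'^{1/2}-\rho^{1/2}\|_F^2.$$

For the inequality, expand in the two eigenbases and use $s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$.

The normalized columns $\varphi_i$ of $\rho^{1/2}$ are unit vectors with Gram matrix $Y$. Define $\varphi'_i$ in the same way from $\rho'$. Then $|Y'_{ij}-Y_{ij}|\le\|\varphi'_i-\varphi_i\|+\|\varphi'_j-\varphi_j\|$, so

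$$\sum_ex_e|Y'_e-Y_e|^2\le2\sum_{v,\pm}\pi_v\|\varphi'_{(v,\pm)}-\varphi_{(v,\pm)}\|^2=4\|\rho'^{1/2}-\rho^{1/2}\|_F^2.$$

This proves (a).

For (b), fix $\nu\in\mathbb R$. Let $Y'$ be the conjugate of $Y$ by the diagonal unitary with entry $e^{\pm\mathrm i\nu\Delta_v}$ at $(v,\pm)$. Then $S(Y')=S(Y)$ and $Y'_e=e^{\mathrm i\nu\Delta(e)}Y_e$. Part (a) and $Y_e\le1$ give

$$\sum_ex_eY_e^2\big(1-\cos\nu\Delta(e)\big)\le2\sum_eW_e\big(1-\cos\nu\Delta(e)\big).$$

Average over $\nu\in[0,2/\lambda]$. The mean of $1-\cos\nu\Delta(e)$ is $1-(\sin s)/s$ with $s=2|\Delta(e)|/\lambda$. It is at least $1/2$ when $|\Delta(e)|\ge\lambda$, and it is always at most $2\min\{1,\Delta(e)^2/\lambda^2\}$. ∎

**Proof of Theorem 4.1.** The pass bound follows from $K\le\Lambda/\alpha$.

*Step 1: invariants.* Write $s_e=y(e)+h(e)-p_e$ for the slack of an edge. Since $\psi(\xi)\le\xi$ and $\tau_e\le1/4$,

$$q^h_{e,r}\le0\quad\Longrightarrow\quad s_e\ge-r/4,\ \text{ and }\ Y^r_e\ge\tfrac12\ \text{ if }\ s_e\le r/4.\tag{4}$$

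At the end of each iteration, every unstored edge has $q^h_{e,r}\le-3\theta$ at every scale. This also holds initially, when $s_e\ge1$.

Consider an unstored edge after the repair in iteration $k$. The set $U_k$ covers all flagged edges. If $e$ misses $U_k$, it was not flagged and $h(e)$ did not change. If $e$ meets $U_k$, then

$$s_e\ge-r_{\min}/4-3\sigma+4r_{\max}\ge3r_{\max}.$$

In both cases $q^h_{e,r}(z^k)\le0$ for all $r$.

By (4), each newly stored edge therefore has zero penalty at $z^k$, and $\kappa_e-\varepsilon-y^k(e)\le0$. Storing can only increase the functions $f_J$ and $P_J$. Since $\mathcal X$ is down-closed, it leaves their values at $z^k$ unchanged. Call these values $f_k$ and $P_k$. We have $f_0\le1$ and $f_k\le2$.

Let $\zeta^k$ be a multiplier for the trust region in iteration $k$, and set $\zeta^0=0$. Then

$$\langle\zeta^k,y^k-y^{k-1}\rangle=\sigma\|\zeta^k\|_1,$$

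and $z^k$ minimizes $G_{t_k,J_{k-1}}(z)+\langle\zeta^k,y\rangle$ over all of $\mathcal D$. By the previous paragraph, the same holds with $J_k$ in place of $J_{k-1}$.

*Step 2: the size of a step.* Fix $k\ge1$. Put $J=J_{k-1}$, $z=z^{k-1}$, $z'=z^k$ and $\Delta=y^k-y^{k-1}$.

Each term of $P_J$ is the maximum of $Wq_{e,r}+W'(-3\xi_{e,r}-1)$ over $W,W'\ge0$ with $W+W'\le\omega$. The minimax theorem gives multipliers $W_{e,r},W'_{e,r}$ whose Lagrangian is minimized over $\mathcal D$ at $z$. This Lagrangian lies below $G_{t_{k-1},J}+\langle\zeta^{k-1},y\rangle$, with equality at $z$.

The Lagrangian separates over $y$ and the matrices. In particular, $Y^r$ maximizes $\Psi_r(Y)=S(Y)+\sum_eW_{e,r}Y_e$.

If $W_{e,r}>0$, then $q_{e,r}\ge\max\{0,-3\xi_{e,r}-1\}$ at $z$. This forces $|\xi_{e,r}|\le3$, because $\psi(3)>2$ and $\psi(\xi)\ge2\xi$ for $\xi\le0$. For $|\xi|\le3$ and every real $s$,

$$\psi(\xi)+\psi'(\xi)s-\psi(\xi+s)\ge\tfrac1{16}\min\{1,s^2\}.$$

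When one leaves the minimizer of a sum of convex functions, the sum increases by at least the Bregman divergence of any differentiable summand. From $z$ to $z'$, the Lagrangian therefore increases by at least

$$\mathcal E_k:=\sum_r\big(\Psi_r(Y^r)-\Psi_r(Y'^r)\big)+\frac1{16}\sum_{e,r}W_{e,r}\min\{1,\Delta(e)^2/r^2\}.$$

Together with the optimality of $z'$, this gives

$$G_{t_{k-1},J}(z')-G_{t_{k-1},J}(z)+\langle\zeta^{k-1},\Delta\rangle\ge\mathcal E_k,$$

$$G_{t_k,J}(z)-G_{t_k,J}(z')-\langle\zeta^k,\Delta\rangle\ge0.$$

Adding the two inequalities yields

$$\mathcal E_k\le\alpha Ht_{k-1}(f_{k-1}-f_k)+\sigma\big(\|\zeta^{k-1}\|_1-\|\zeta^k\|_1\big).\tag{5}$$

*Step 3: the size of a repair.* Let $x$ be the $\pi$-matching built in iteration $k$. Then $\pi(U_k)\le2\sum_ex_e$.

A flagged edge $e$ has a scale $r$ at which $q^h_{e,r}$ rose by at least $\theta$, to a value above $-2\theta$. So either $|Y'^r_e-Y^r_e|\ge\theta/2$, or the $\psi$ term fell by at least $\theta/2$. By Lemma B.1(a), summed over scales, edges of the first kind have total $x$-weight at most $16\mathcal E_k/\theta^2$.

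Take an edge of the second kind, and let $s$ be its slack at $z$. Since $\psi$ is 2-Lipschitz, $|\Delta(e)|\ge\theta r/4$. Since $q^h_{e,r}(z')>-2\theta$, we also have $s+\Delta(e)\le3r$. Put $\bar s=\max\{s,r\}$. Treating the cases $s\le4r$ and $s>4r$ separately gives

$$|\Delta(e)|\ge\theta\bar s/16.$$

As $|\Delta(e)|\le3\sigma$, it follows that $\bar s\le48\sigma/\theta\le r_{\max}/8$. Choose $r'\in R$ with $4\bar s\le r'\le8\bar s$. Then $Y^{r'}_e\ge1/2$ by (4), and $|\Delta(e)|\ge\theta r'/128$.

Apply Lemma B.1(b) at each scale $r'$ with $\lambda=\theta r'/128$. It bounds the $x$-weight of the edges of the second kind by $O(\mathcal E_k/\theta^2)$. Hence $\pi(U_k)=O(\mathcal E_k/\theta^2)$. With $Q_k=\sum_{j\le k}\mathcal E_j$ and $\mu\le2\pi$, we obtain

$$\langle\mu,h^k\rangle=O(r_{\max}\theta^{-2})\,Q_k=O(\Lambda^9\alpha)\,Q_k.\tag{6}$$

*Step 4: two bounds on $f_k$.* Let $g_k=f_k-\mathrm{val}(E,p)$. Split each profit as

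$$p_e=\big(y^k(e)+h^k(e)+\varepsilon\big)+\big(p_e-h^k(e)-\varepsilon-y^k(e)\big).$$

For unstored edges the second term is nonpositive, by (4). For stored edges it is at most $\kappa_e-\varepsilon-y^k(e)$, since $h$ never decreases. Multiply by an optimal $x\in\mathcal X$ and use (2). This gives

$$-g_k\le\langle\mu,h^k\rangle+\varepsilon.\tag{7}$$

Next take $y^*$ from Definition 3.1 with $F=J_k$. Complete it to a point $z^*$ by letting every $Y^r$ be the all-ones matrix. Then $f_{J_k}(y^*)\le\mathrm{val}(J_k,p)+\varepsilon$. Only the exceptions are penalized at $z^*$, each by at most $\omega\sum_r3/r\le1/D$. So $P_{J_k}(z^*)\le1$. Comparing $z^k$ with $z^*$ gives

$$H(t_k-1)\big(f_k-\mathrm{val}(J_k,p)-\varepsilon\big)+P_k\le H+\|\zeta^k\|_1.$$

Since $f_k\le2$ and $t_k\varepsilon\le2$,

$$Ht_k\big(f_k-\mathrm{val}(J_k,p)\big)+P_k\le5H+\|\zeta^k\|_1.\tag{8}$$

*Step 5: summation.* We prove by induction that $\|\zeta^k\|_1\le H$. If this holds for all $j<k$, then (8) gives $t_jg_j\le6$ for those $j$. Sum (5) by parts, and use (6), (7), $\alpha K\le\Lambda$ and $t_{k-1}\le1/\varepsilon$:

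$$\begin{aligned}Q_k+\sigma\|\zeta^k\|_1&\le\alpha H\Big(g_0+\sum_{j=1}^{k-1}(t_j-t_{j-1})g_j-t_{k-1}g_k\Big)\\&\le\alpha H(2+6\Lambda)+O(\Lambda^{11}\alpha^2/\varepsilon)\,Q_k.\end{aligned}$$

The coefficient of $Q_k$ on the right is $O(\Lambda^{-3})$, which is at most $1/2$. Hence, with room to spare,

$$Q_k+\sigma\|\zeta^k\|_1\le16\alpha H\Lambda.\tag{9}$$

This gives $\|\zeta^k\|_1\le16H/\Lambda\le H$ and closes the induction.

By (6) and (9), $\langle\mu,h^k\rangle=O(\Lambda^{12}\alpha^2)\le\varepsilon$. So (7) gives $f_k\ge\mathrm{val}(E,p)-2\varepsilon$. Substituting this into (8) shows that, for every $k$,

$$P_k\le10H.\tag{10}$$

Finally, (8) at $k=K$ gives $\mathrm{val}(J_K,p)\ge f_K-6\varepsilon\ge\mathrm{val}(E,p)-8\varepsilon$. ∎

## Appendix C. Proof of Theorem 4.2

We use the following bound of Bellare and Rompel [16]. Let $d\ge4$ be even, and let $Z$ be a sum of $d$-wise independent variables in $[0,1]$, with mean $M$. Then for $s>0$,

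$$\Pr(|Z-M|\ge s)\le8\Big(\frac{dM+d^2}{s^2}\Big)^{d/2}.\tag{11}$$

*A finite family of states.* For a scale $r$ and a state $(z,h)$, write $q^h_{e,r}(z)/\theta=\chi_e+\ell_e$ for all $e\in E$. The vector $\chi$ is determined by the input, $r$, $y+h$ and $Y^r$.

The matrix $Y^r$ is the Gram matrix of $2N$ unit vectors. A random hyperplane separates two unit vectors with probability proportional to their angle. By Hoeffding's inequality, there are $O(\theta^{-2}\log N)$ hyperplanes whose sign patterns determine all entries of $Y^r$ within $\theta/2$. These patterns take $O(N\Lambda^5)$ bits.

The entries of $y+h$ are at most $1+4r_{\max}K$. Specifying them within $\theta r_{\min}/8$ takes $O(N\Lambda)$ bits and determines each $\psi$ term within $\theta/2$.

Thus there is a family of at most $e^{d/2}$ vectors, independent of the levels, that approximates every possible $\chi$ within $1$ in $\ell_\infty$.

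*Concentration.* For a member $\tilde\chi$ of this family, let

$$Z_1=\#\{e:\tilde\chi_e+\ell_e\ge-5\},\qquad Z_2=\#\{e:\tilde\chi_e+\ell_e\ge2\}.$$

Every integer $i$ satisfies $\Pr(\ell_e\ge i-7)\le2^7(\Pr(\ell_e\ge i)+2^{-\Lambda})$. Since $|E|\le2^\Lambda$, we get $\mathbb EZ_1\le2^7(\mathbb EZ_2+1)$.

Apply (11) to each count with $s=M/2+8d$. Each failure probability is at most $8\cdot8^{-d/2}\le8e^{-d}$. So, with probability at least $1-16e^{-d/2}\ge1-e^{-N}$, every member of the family satisfies $Z_1=O(Z_2+d)$.

*Counting.* Take the state after the repair in iteration $k$, and approximate it at each scale. An edge stored in this iteration has $q^h_{e,r}\ge-4\theta$ at some scale, so it is counted by $Z_1$ at that scale.

An edge counted by $Z_2$ has $q^h_{e,r}\ge\theta$. By Step 1 of Appendix B, it was stored earlier. Since $\kappa_e\ge p_e-h(e)$, it contributes at least $\omega\theta$ to $P_k$ at that scale. By (10),

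$$|J_k\setminus J_{k-1}|=O\Big(\frac H{\omega\theta}+d|R|\Big)=O\big(\Lambda^6D/\varepsilon+\Lambda^7N\big).$$

Multiplying by $K\le\Lambda^8\varepsilon^{-1/2}$ completes the proof. ∎

## Appendix D. Proof of Theorem 5.1

Let $L=\lceil\log_2n\rceil+1$. We may assume that some weight is positive. After one pass, rescale the weights so that the largest is $w_{\max}=\lceil n(L+2)/\varepsilon\rceil$, and round them down to integers. This loses at most an $\varepsilon$ fraction of the optimum.

Let $\mathrm{OPT}\ge w_{\max}$ be the optimum for the rounded weights $w$. Below, $\delta$ ranges over the powers of two in $[1,w_{\max}]$.

**Lemma D.1.** *In $O(\log n)$ passes and $\tilde O(n)$ memory, one can compute integers $o_v\ge0$, vertex sets $V_\delta$ and an edge set $F_0$ with the following properties, where $w'_e=w_e-o(e)$.*

*(a) $|V_\delta|\le(L+4)\,\mathrm{OPT}/\delta$.*

*(b) Every edge with $w'_e>(L+2)\delta$ has both ends in $V_\delta$.*

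*(c) For every matching $M$, the set $M\cup F_0$ contains a matching of $w$-weight at least $w'(M)+\sum_vo_v$.*

*Proof.* In one pass, compute for each $\delta$ a maximal matching among the edges of weight above $\delta$. Let $A_0^\delta$ be the union of the vertex sets of these matchings over all thresholds $\delta'\ge\delta$. These sets are nested. The set $A_0^\delta$ covers every edge of weight above $\delta$, and $|A_0^\delta|\le4\,\mathrm{OPT}/\delta$.

Run the next $L$ passes for all $\delta$ in parallel; we omit the superscript. In pass $i$, start with $A_i=A_{i-1}$ and give each $u\in A_0$ the value zero. Suppose an edge $uv$ arrives with $u\in A_0$ and $v\notin A_i$, and $w_{uv}$ exceeds the value of $u$ by more than $\delta$. Then set $m_i(u)=v$, raise the value of $u$ to $w_{uv}$, and add $v$ to $A_i$ permanently.

At the end of the pass, $m_i$ is an injective partial map from $A_0$ to $A_i\setminus A_{i-1}$. It has the following property.

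> (∗) If $u\in A_0$, $v\notin A_i$ and $w_{uv}>\delta$, then $m_i(u)$ is defined and $w_{u\,m_i(u)}\ge w_{uv}-\delta$.

Put all final edges $u\,m_i(u)$ into $F_0$, and let $V_\delta=A_L$. In one more pass, compute

$$o_u=\max\big(\{0\}\cup\{w_{uv}-(L+2)\delta:\ uv\text{ an edge},\ v\notin V_\delta\}\big),$$

where the maximum also ranges over $\delta$. Property (b) is immediate.

Each addition to $A_i$ raises a value by more than $\delta$. The final values sum to the weight of a matching. Hence $|A_i\setminus A_{i-1}|\le\mathrm{OPT}/\delta$, which gives (a).

For (c), we first show that

$$o_u>\delta\quad\Longrightarrow\quad u\in A_0^\delta.\tag{12}$$

Write $o_u=w_{uv}-(L+2)\delta'$ with $v\notin V_{\delta'}$. The edge $uv$ has weight above $\max\{\delta,\delta'\}$, so one of its ends lies in $A_0^\delta\cap A_0^{\delta'}$. That end cannot be $v$, which proves (12).

Attach to each $u$ with $o_u>0$ a new pendant edge of weight $o_u$. Let $M^*$ be a maximum-weight matching among these pendant edges and $M\cup F_0$. Completing $M$ by pendant edges shows that $M^*$ has weight at least $w'(M)+\sum_vo_v$. It remains to show that $M^*$ uses no pendant edge.

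Suppose that $u_0$ uses its pendant edge. Write $o_{u_0}=w_{u_0v_0}-(L+2)\delta$ with $v_0\notin V_\delta$, and fix this $\delta$. Then $u_0\in A_0$. Call $v_0$ the *reference* of $u_0$. The reference of any other vertex is its partner in $M^*$.

We construct sets $\{u_0\}=B_L\subset B_{L-1}\subset\dots\subset B_0\subset A_0$ that double in size at each step. Every $u\in B_i$ will satisfy two conditions:

1. Its reference lies outside $A_i$ and is joined to $u$ by an original edge of weight above $\delta$.
2. There is a chain $u_0,u_1,\dots,u_j=u$ of distinct vertices of $B_i$, with $j\le L-i$, in which the reference of $u_{s+1}$ is $m_{i_s}(u_s)$ for some $i_s>i$ with $u_s\in B_{i_s}$.

Both conditions hold for $B_L$. Let $i\ge1$ and $u\in B_i$. By (∗), $m_i(u)$ is defined. Modify $M^*$ as follows: match each $u_s$ with $s<j$ to the reference of $u_{s+1}$, match $u$ to $m_i(u)$, and delete the $M^*$-edge at $m_i(u)$ if there is one.

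By (∗), each of the $j+1\le L$ new edges weighs at least the corresponding reference edge minus $\delta$. The reference edge of $u_0$ outweighs its pendant edge by $(L+2)\delta$. Since $M^*$ is optimal, the deleted edge must exist and weigh at least $2\delta$.

Now $m_i(u)\notin A_0$, so by (12) the deleted edge is not pendant. Its other end $u'$ therefore lies in $A_0$. The reference of $u'$ is $m_i(u)\in A_i\setminus A_{i-1}$, so $u'\notin B_i$. Different vertices $u$ give different vertices $u'$.

Adding all these $u'$ to $B_i$ gives a set $B_{i-1}$ of twice the size, and both conditions hold for it. Thus $|B_0|=2^L>n$, a contradiction. ∎

**The instance.** Discard the edges with $w'_e\le L+2$. This lowers the maximum $w'$-weight of a matching by at most $\varepsilon\,\mathrm{OPT}$. If no edge remains, take $J=\emptyset$ and go to the last paragraph of this appendix.

For each remaining edge, let $\delta(e)$ be the largest $\delta$ with $w'_e>(L+2)\delta$. Put

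$$\beta_\delta=2(L+2)\delta,\qquad Z=\sum_\delta\beta_\delta|V_\delta|=O\big(\log^3(n/\varepsilon)\big)\,\mathrm{OPT}.$$

The vertices of the instance are all pairs $(v,\delta)$, so $n\le N=\tilde O(n)$. Set $\mu_{(v,\delta)}=\beta_\delta/Z$ if $v\in V_\delta$, and $\mu_{(v,\delta)}=0$ otherwise. The edge $e=uv$ joins $(u,\delta(e))$ to $(v,\delta(e))$ and has profit $p_e=w'_e/\beta_{\delta(e)}\le1$.

Let $\mathcal X$ be the matching polytope of the remaining edges on the original vertex set, with coordinate $e$ multiplied by $\beta_{\delta(e)}/Z$. Define

$$c(y)=\sum_v\max_\delta\ \mu_{(v,\delta)}\,y_{(v,\delta)}.$$

By Lemma D.1(b), condition (2) holds for integral matchings, and hence on $\mathcal X$. The quantity $Z\cdot\mathrm{val}(F,p)$ is the maximum $w'$-weight of a matching in $F$.

**Exceptions.** Let $\varepsilon'\in(0,1/2]$ and let $F$ be a set of edges. By the theorems of Edmonds [17] and Cunningham and Marsh [18], there are numbers $\eta_v\ge0$, and numbers $\lambda_T\ge0$ supported on a laminar family of odd sets $T$, such that

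$$\eta(e)+\sum_{T\supset e}\lambda_T\ge w'_e\quad(e\in F),\qquad\sum_v\eta_v+\sum_T\lambda_T\frac{|T|-1}2=Z\cdot\mathrm{val}(F,p).$$

For each $T$ with $|T|-1>1/\varepsilon'$, add $\lambda_T/2$ to $\eta_v$ for every $v\in T$, and then set $\lambda_T=0$. This preserves the inequalities and multiplies the objective by at most $1+\varepsilon'$.

Put $y_{(v,\delta)}=\min\{1,\eta_v/\beta_\delta\}$. Then $Z\,c(y)\le\sum_v\eta_v$, and each $e\in F$ satisfies

$$\beta_{\delta(e)}\big(p_e-y(e)\big)\le\sum_{T\supset e}\lambda_T.$$

A matching has at most $(|T|-1)/2$ edges inside $T$. Therefore

$$c(y)+\mathrm{val}\big(F,p-y(\cdot)\big)\le(1+\varepsilon')\,\mathrm{val}(F,p)\le\mathrm{val}(F,p)+\varepsilon'.$$

Every edge with $y(e)<p_e$ lies inside a maximal surviving set. These sets are disjoint and have at most $1+1/\varepsilon'$ vertices each. So the instance has $D=\min\{n/\varepsilon',N^2\}$ exceptions at accuracy $\varepsilon'$.

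**Output.** Choose $\varepsilon'=\varepsilon/\Theta(\log^3(n/\varepsilon))$ so that $8\varepsilon'Z\le\varepsilon\,\mathrm{OPT}$, and run NETS. Before any edges were discarded, the maximum $w'$-weight was at least $\mathrm{OPT}-\sum_vo_v$. By Theorem 4.1, $J$ contains a matching $M$ with

$$w'(M)+\sum_vo_v\ge(1-2\varepsilon)\,\mathrm{OPT}.$$

Output a maximum $w$-weight matching in $J\cup F_0$. By Lemma D.1(c), its weight is at least $(1-2\varepsilon)\,\mathrm{OPT}$. Theorem 4.2 gives $|J|=\tilde O(n\varepsilon^{-5/2})$. Edmonds' algorithm supplies the maximizers required in Appendix F. Replacing $\varepsilon$ by $\varepsilon/3$ finishes the proof. ∎

## Appendix E. Proof of Theorem 5.2

**(a)** Take the entries of nonzero capacity as edges, with $p=1-C$. Let $\mu=(a,b)/2$ and $c(y)=\langle\mu,y\rangle$. Let $\mathcal X$ consist of the matrices $X/2$ with $X$ feasible in (1). Then $\mathrm{OT}_\Gamma=1-2\,\mathrm{val}(E,p)$. Linear programming duality gives

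$$2\,\mathrm{val}(F,p)=\min_{y\in[0,1]^V}\Big\{2\langle\mu,y\rangle+\sum_{e\in F}\Gamma_e\big(p_e-y(e)\big)_+\Big\}.\tag{13}$$

A minimizer $y$ satisfies the first condition of Definition 3.1 with no error. By complementary slackness, an optimal plan saturates every edge of $F$ with $y(e)<p_e$. There are at most $1/\gamma$ such edges.

Apply Theorems 4.1 and 4.2 at accuracy $\varepsilon/16$, with $D=\min\{1/\gamma,N^2\}$. A minimum-cost flow algorithm supplies the maximizers required in Appendix F.

**(b)** Let $d'=\Theta(N\log(N/\varepsilon))$ be even, with a large enough constant, and put $\gamma=\varepsilon^2/(8d')$. Keep each edge with $\Gamma_e<\gamma$ with probability $\Gamma_e/\gamma$, and give it capacity $\gamma$ if it is kept. Make these choices by a $d'$-wise independent hash function, independent of the levels. Rounding the probabilities to $O(\log(N/\varepsilon))$ bits changes (13) by at most $\varepsilon$.

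Let $g(y)$ be the sum in (13) for $F=E$, and let $\hat g(y)$ be the same sum after sampling. Apply (11) to the random terms divided by $\gamma$, with $s=\varepsilon(g(y)+1)/\gamma$. The ratio in (11) is at most $d'\gamma/\varepsilon^2=1/8$. By a union bound, with probability at least $1-e^{-N}$,

$$|\hat g(y)-g(y)|\le\varepsilon\big(g(y)+1\big)$$

for all $y$ in a grid of mesh at most $\varepsilon$ in $[0,1]^V$.

Rounding $y$ up to the grid increases either objective by at most $2\varepsilon$. The minimum in (13) is at most one, so sampling changes it by $O(\varepsilon)$. Now apply (a) to the sampled instance, where $1/\gamma=\tilde O(N/\varepsilon^2)$, and rescale $\varepsilon$. ∎

## Appendix F. Implementation Details

Here "poly" means a polynomial in $N/\varepsilon$. The symbol $z^k$ continues to denote the exact minimizer of the subproblem that the algorithm poses. We show that its entries can be computed to any inverse-polynomial accuracy, and that this suffices.

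**Solving a subproblem.** Dualize the penalties as in Step 2 of Appendix B. Also dualize the diagonal constraints on $\rho^r=\rho(Y^r)$, so that $\rho^r$ ranges over all positive semidefinite matrices of trace one. There are $\tilde O(N+|J|)$ dual variables.

The penalty multipliers lie in $[0,\omega]$. Multiplying (3) by $\rho$ and taking diagonals gives $|\eta_i|\le4N(1+\|A\|)$, which is at most poly. So the dual function has a maximizer in a known region of polynomial diameter. It is also poly-Lipschitz.

For fixed multipliers, the minimization in $y$ is a Lipschitz, $1/(2N)$-strongly convex problem on a box. The projected subgradient method solves it to accuracy $1/\mathrm{poly}$, using the assumed routines for $c$ and $\mathrm{val}$.

The minimizer in $\rho^r$ is $\exp(B)/\operatorname{tr}\exp(B)$, where $B$ is symmetric, has $O(N+|J|)$ nonzero entries and has polynomial norm. A column of $\exp(B)$ is approximated by applying $I+B/j$ to a basis vector $j$ times, for a sufficiently large $j=\mathrm{poly}$. With $O(\Lambda)$-bit floating-point numbers, the error is at most $\operatorname{tr}\exp(B)/\mathrm{poly}$. Columns and the trace are recomputed when needed.

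These routines give supergradients of the dual function to accuracy $1/\mathrm{poly}$. Projected supergradient ascent then reaches dual error $1/\mathrm{poly}$ in polynomial time and $\tilde O(N+|J|)$ memory.

At the resulting multipliers, the Lagrangian at $z^k$ exceeds its minimum by at most the dual error. It is strongly convex in $y$, and in each $\rho^r$ by the quantum Pinsker inequality. Its minimizer is therefore within $1/\mathrm{poly}$ of $z^k$ in every entry.

**Effect of the errors.** Evaluate the tests in Algorithm 1 with error at most $\theta/2$. Appendices B and C use the tests only through the following facts, all of which still hold:

- An unflagged edge has $q^h_{e,r}\le0$ at every scale, and so does an edge left unstored.
- A flagged edge has a scale at which $q^h_{e,r}$ rose by at least $\theta$, to a value above $-2\theta$.
- A newly stored edge has $q^h_{e,r}\ge-4\theta$ at some scale.

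Center the trust region at an approximation of $y^{k-1}$ with error at most $\alpha^3$. The bound $|\Delta(e)|\le3\sigma$ used in Appendix B still holds. The right side of (5) gains at most $\alpha^3(\|\zeta^{k-1}\|_1+\|\zeta^k\|_1)$. Under the induction hypothesis of Step 5, these terms sum to at most $2\alpha^2H\Lambda+\alpha^3\|\zeta^k\|_1$. The slack in (9) absorbs them, so Theorems 4.1 and 4.2 hold for the finite-precision algorithm. ∎
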